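# Which linear tensor networks have an implicit regularizer?

Claude

*Autonomous unpublished manuscript*

## Abstract

On a real orthogonally decomposable linear tensor network, gradient flow solves underdetermined regression by minimizing a function that does not depend on the data. We find all linear tensor networks, of any depth and width, that have such an implicit regularizer for a set of initializations of positive measure. We assume only that the input dimension $d$ is at least three and that the linear coefficients of the network fill an open set. Once a trainable scalar factor is removed, the network must be either block-diagonal or *conformal*, meaning that its tangent kernel changes only by a scalar. Conformal networks come from Hurwitz–Radon matrices. They exist at every depth and have an exactly Euclidean bias at every initial scale, but they need at least $2^{d/2-1}$ parameters per layer. We determine which of them tolerate the scalar factor, compute the regularizers, and prove global convergence. For every other architecture and almost every initialization, reweighting the training examples can change the interpolating solution.

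## 1 Introduction

An overparameterized model can fit its training data in many ways, and the training algorithm chooses one. The usual description of this choice is variational: gradient flow is said to return the interpolant that minimizes some function $Q$. The function may depend on the architecture and the initialization, but not on the data.

Yun, Krishnan and Mobahi (2021) introduced linear tensor networks, a class that contains diagonal, convolutional and fully-connected linear networks. Their Theorem 4 computes $Q$ at every initial scale when the data tensor has a real orthogonal decomposition. Their other regression results are more restricted. Convolutional networks need even data or a single example, and fully-connected networks are treated in the limit of vanishing initialization.

Their formulation turns an architecture into a single tensor, so one can ask for a converse. *For which tensors does an implicit regularizer exist?* It is natural to guess that the tensor must be diagonal in some sense. This guess is false. If the coefficient vector is a product $uv$ of two trainable quaternions, gradient flow finds the interpolant closest to its starting point. We give the complete list.

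### 1.1 Summary of our contributions

- We **classify** the linear tensor networks that have an implicit regularizer (Theorem 1). The regularizer is not assumed to be convex, continuous or measurable, and the dynamics is not assumed to be a mirror flow.
- For every network on the list, we give the regularizer and prove **convergence on every dataset**, from an open set of initializations (Theorem 2).
- We show that conformal networks exist for all depths and input dimensions, and that they are **exponentially large** (Proposition 1). Below that size, block-diagonal structure is necessary.
- As corollaries, a convolutional network is on the list only if all its filters have size one, and a fully-connected network only if its first hidden layer has one unit. We also show that the restriction to even data in Yun et al. (2021) cannot be removed at their own initialization (Theorem 3).

## 2 Problem settings and related works

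We write $\|\cdot\|$ for the Euclidean norm and $\Phi^*$ for the convex conjugate of $\Phi$. The exterior product $a\wedge b\wedge c$ vanishes exactly when the three vectors are linearly dependent. A property is *generic* if it holds outside a proper algebraic subset.

### 2.1 Problem settings

A linear tensor network has layers $\Theta=(v_1,\dots,v_L)$, with $v_l\in\mathbb R^{k_l}$, and output
$$f_x(\Theta)=\mathsf M(x)\circ(v_1,\dots,v_L)=x^T\beta(\Theta),\qquad x\in\mathbb R^d .$$
The data tensor $\mathsf M(x)$ is linear in $x$, so $\beta$ is an arbitrary multilinear map. We allow $L=1$. The *tangent kernel* is
$$K=D\beta\,D\beta^T=\sum\nolimits_l K_l,\qquad K_l=J_lJ_l^T,\qquad J_l=\partial\beta/\partial v_l .$$
Note that $K_l$ does not depend on $v_l$.

A *slice* is the network obtained by freezing some layers. We write a two-layer slice as $f_x=u^TM_xv$. The *support* of a multilinear form in layer $l$ is the span of all its gradients with respect to $v_l$.

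**Assumption 1.** We have $d\ge3$, and the image of $\beta$ has nonempty interior. Equivalently, $d\ge3$ and $K$ is generically invertible.

A dataset consists of $X\in\mathbb R^{n\times d}$ of full row rank and $y\in\mathbb R^n$. Gradient flow on $\frac12\|X\beta-y\|^2$, started at $\Theta_0$, satisfies
$$\dot\Theta=D\beta^Tg,\qquad \dot\beta=Kg,\qquad g=X^T(y-X\beta). \tag{1}$$
All layers grow by the same amount:
$$\|v_l(t)\|^2=\|v_l(0)\|^2+2\tau(t),\qquad \dot\tau=g^T\beta. \tag{2}$$
We write $\beta_0=\beta(\Theta_0)$, and $\beta^\infty$ for the limit of $\beta$.

**Definition 1.** A function $Q:\mathbb R^d\to\mathbb R$ is an *implicit regularizer at $\Theta_0$* if $\beta^\infty$ minimizes $Q$ over $\{z:Xz=y\}$ for every dataset on which $\Theta(t)$ converges to a point of zero loss. It is *informative* if it is not constant on any open ball.

Some such condition is needed, because a constant function is always an implicit regularizer.

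To *reweight* a dataset is to multiply each example $(x_i,y_i)$ by a positive number. This preserves the set of interpolants.

We will often change input coordinates. Replacing $(\beta,X)$ by $(B\beta,XB^{-1})$ preserves the parameter trajectory and replaces $K$ by $BKB^T$.

### 2.2 Related works

**Sufficient conditions.** Exact regularizers are usually derived by identifying (1) with a mirror flow (Gunasekar et al., 2017; 2018; Woodworth et al., 2020). Li et al. (2022) show that this is possible when the gradient fields of the coordinates of $\beta$ commute. They also give a necessary Lie bracket condition for a mirror flow. Azulay et al. (2021) observe that a change of time does not affect the limit, and use this to treat a single linear neuron. Vega et al. (2026) prove convergence for such time-warped flows. Marcotte et al. (2025) and Tao (2026) study when (1) closes as an equation in $\beta$.

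These works supply criteria and examples, and we use both their Lie brackets and their change of time. Our task is to find every tensor that passes the resulting test. The main difficulty is that the gradient fields need not commute.

**Impossibility results.** Razin and Cohen (2020) and Li et al. (2021) refute norm minimization for matrix factorization. Li et al. (2023) show that a parametrization for group sparsity is not a mirror flow. Vardi and Shamir (2021) rule out regularizers for ReLU neurons by comparing datasets until $Q$ is forced to be constant; see also Zhang et al. (2022). Definition 1 follows their point of view.

**Harmonic morphisms.** Multilinear maps are harmonic, so our conformal networks are harmonic morphisms (Baird and Wood, 2003). The quadratic ones were classified through Clifford systems by Ou and Wood (1996), and multilinear examples appear in Baird and Ou (1997). The algebra in Proposition 1 belongs to that theory. To our knowledge, its role in implicit bias has not been noticed.

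## 3 Three constructions of linear tensor networks

**Gains.** Let $c$ be the greatest common divisor of the entries of $\beta$, and write
$$\beta=c\,h .$$
A factor of a multilinear form is multilinear in a subset of the layers. Hence $c$ is a scalar multilinear form in some layers, and $h$ is a linear tensor network in the others. We call $c$ the *gain* and $h$ the *core*. If $c$ is constant, we take $c=1$ and say that there is no gain. A single neuron $\beta=aw$ has gain $a$ and core $w$.

**Block-diagonal networks.** A network is *block-diagonal* if
$$\beta=\sum\nolimits_{j=1}^m s_j\,T_j(v_1,\dots,v_L),\qquad s_j\in\mathbb R^d, \tag{3}$$
where the $T_j$ are nonzero multilinear forms whose supports are mutually orthogonal in every layer. Every one-layer network is block-diagonal. When each $T_j$ has rank one, (3) is the real orthogonal decomposition of Yun et al. (2021). For $L=2$ the two notions agree, by the singular value decomposition of each block.

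**Conformal networks.** A network is *conformal* if
$$K(\Theta)=\kappa(\Theta)A$$
for a nonzero scalar polynomial $\kappa$ and a constant matrix $A\succ0$. Separating terms by their degrees in the layers gives $K_l=\kappa_lA$ for each $l$. A conformal network has no gain, since a gain layer has $\operatorname{rank}K_l\le1$.

A conformal network is *flat* if, in every two-layer slice and for every $x$, the nonzero singular values of $M_x$ are all equal. For example, identify $\mathbb R^4$ with the quaternions. The product $\beta=v_1v_2\cdots v_L$ is flat conformal. The two-layer network $\beta=u_1w_1+2u_2w_2$, with layers $(u_1,u_2)$ and $(w_1,w_2)$, is conformal but not flat.

## 4 Implicit regularizers in underdetermined regression

### 4.1 The classification

**Theorem 1.** *For a linear tensor network satisfying Assumption 1, the following are equivalent.*

*(a) An informative implicit regularizer exists at every initialization in some set of positive measure.*

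*(b) At every initialization in some set of positive measure, a dataset and its reweightings give the same $\beta^\infty$ whenever the flows converge to zero loss.*

*(c) At every initialization in some nonempty open set, gradient flow converges to zero loss on every dataset and has a smooth, strictly convex implicit regularizer.*

*(d) At least one of the following holds:*

1. *the core is block-diagonal;*
2. *the network is conformal;*
3. *the core is flat conformal.*

*If (d) fails, then at a generic initialization every implicit regularizer is constant on a ball, and reweighting changes $\beta^\infty$ on some dataset with two examples.*

The proof is in Appendix B. Reweighting two examples first yields a polynomial identity for the network. Rescaling the layers turns this identity into a statement about the matrix pencil $\sum_l\eta_lK_l$. If the gradient fields of the core do not commute, a degree count shows that its kernels $K_l$ are proportional up to a common rank-one term. A positivity argument then removes that term.

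**Remark 1 (The constructions do not mix).** Two quaternion products acting on separate groups of inputs form a network that is not on the list. Each product runs a Euclidean flow, but the two run on different clocks. Similarly, $u_1w_1+2u_2w_2$ has a regularizer and loses it when multiplied by a trainable scalar, whereas $u_1w_1+u_2w_2$ keeps one.

**Remark 2 (Scope).** Theorem 1 concerns exact regularizers at a fixed initialization. An unlisted network may still have one on a null set, as balanced fully-connected networks do (Azulay et al., 2021). It may also have one in the limit of vanishing scale (Yun et al., 2021, Theorem 6). We make no claim for $d=2$, where two examples already determine the interpolant.

### 4.2 Limit points of the listed networks

For a multilinear form $T$, let $\theta(r)$ be the maximal solution of $\theta'=\nabla T(\theta)$ that starts at the initialization. We call it the *ascent curve* of $T$, and set
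$$\psi_T(r)=T(\theta(r)),\qquad \Psi_T(r)=\int_0^r\psi_T .$$
Choose the sign of the gain so that $c(\Theta_0)>0$. Define $C=\psi_c\circ\Psi_c^{-1}$ on the branch where $\psi_c>0$. If there is no gain, put $C\equiv1$.

Next consider a conformal core with $A=I$, and a nonempty set $E$ of core layers. For a unit vector $x$, let $\kappa_E$ be the maximum of $(x^Th)^2$ as the layers in $E$ range over unit vectors. This does not depend on $x$, because maximizing over one layer $l$ already gives $\kappa_l$. Put $\kappa_\emptyset=\|h\|^2$ and
$$p(\tau)=\sum\nolimits_E\kappa_E(\Theta_0)\,(2\tau)^{|E|}.$$

Order the layers so that $v_L$ belongs to the core. Call $\Theta_*=(v_1,\dots,v_{L-1},0)$ *nondegenerate* if $c\ne0$ there and, in addition, all $\nabla T_j\neq0$ (in case 1) or the core has $\kappa\ne0$ (in cases 2 and 3). This holds for generic $v_1,\dots,v_{L-1}$.

**Theorem 2.** *Suppose that Assumption 1 and condition (d) hold, and let $\Theta_0$ be close enough to a nondegenerate $\Theta_*$. On every dataset, $\Theta(t)$ converges and the loss decays exponentially. The limit $\beta^\infty$ is the unique solution of*
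$$\operatorname{minimize}\ \ \Phi^*(z)\quad\text{subject to}\quad Xz=y ,$$
*where $\Phi^*$ is smooth and strictly convex on $\mathbb R^d$. In the three cases of (d), respectively:*

1. $\displaystyle\Phi(\xi)=\int_0^{\phi(\xi)}C(a)\,da$, *where* $\phi(\xi)=\sum_j\Psi_{T_j}(s_j^T\xi)$;
2. $\displaystyle\Phi^*(z)=\tfrac12(z-\beta_0)^TA^{-1}(z-\beta_0)$;
3. $\displaystyle\Phi(\xi)=\frac12\int_0^{\|h(\Theta_0)+\xi\|^2}C(p^{-1}(a))\,da$, *in coordinates where $A=I$.*

The proof is in Appendix C. By homogeneity, the theorem also covers $\alpha\Theta_0$ for every $\alpha>0$, with regularizer $\Phi^*(z/\alpha^L)$. Case 1 contains Theorem 4 of Yun et al. (2021). Without a gain, it is a commuting parametrization in the sense of Li et al. (2022).

**Remark 3 (Independence of the initial scale).** In case 2 with $v_L(0)=0$, the limit is the same minimum-norm interpolant at every initial scale and every depth. This holds even when the parameters travel arbitrarily far relative to their initial size.

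### 4.3 The size of conformal networks

A *Hurwitz–Radon family* is a linear map $x\mapsto H_x\in\mathbb R^{k\times k}$ on $\mathbb R^d$ with $H_x^TH_x=\|x\|^2I$. Write $k=2^{4a+b}k'$ with $k'$ odd and $0\le b\le3$. Such a family exists if and only if $d\le8a+2^b$ (Radon, 1922; Hurwitz, 1923). In particular, one exists for every $d$, and necessarily $k\ge2^{d/2-1}$.

**Proposition 1.**

1. *A two-layer network is conformal with $A=I$ if and only if, in suitable orthonormal bases,*
$$M_x=\sigma_1H^1_x\oplus\dots\oplus\sigma_rH^r_x\oplus0$$
*for $r\geq1$ Hurwitz–Radon families $H^j$ and distinct $\sigma_j>0$. It is flat if and only if $r=1$.*
2. *Every layer of a conformal network with $L\ge2$ has at least $2^{d/2-1}$ parameters.*
3. *Flat conformal networks exist for all $d\geq3$ and $L\ge2$.*

The proof is in Appendix D. Consequences for specific architectures are collected in Appendix A.

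## 5 Convolutional networks with a zero last layer

Full-length convolutional networks are orthogonally decomposable over $\mathbb C$. Yun et al. (2021, Corollary 6) find their regularizer on even data, with the last layer initialized at zero. Such initializations form a null set, so Theorem 1 does not decide whether evenness is needed. The next theorem does.

**Theorem 3.** *Consider a full-length convolutional network with $d\ge3$ and $L\ge2$. Initialize the last layer at zero, and suppose that no other layer has a zero Fourier coefficient. Then no informative implicit regularizer exists. Moreover, for $2\le n<d$ and almost every dataset, doubling the weight of the first example in the loss changes $\beta^\infty$.*

The proof is in Appendix E. The mechanism is that of Remark 1: each complex frequency is a conformal block with its own clock.

## 6 Conclusion

Apart from a scalar gain, a linear tensor network has an implicit regularizer for one of two reasons. Either it splits into orthogonal blocks that each control one direction, or its tangent kernel keeps a fixed shape. With two or more core layers, the second reason requires exponential size. We leave open the classification for special initializations, and the smallest size of a conformal network of depth three or more.

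## References

- S. Azulay, E. Moroshko, M. S. Nacson, B. Woodworth, N. Srebro, A. Globerson, D. Soudry. On the implicit bias of initialization shape: beyond infinitesimal mirror descent. ICML, 2021.
- P. Baird, Y.-L. Ou. Harmonic maps and morphisms from multilinear norm-preserving mappings. *Internat. J. Math.*, 1997.
- P. Baird, J. C. Wood. *Harmonic Morphisms Between Riemannian Manifolds*. Oxford, 2003.
- S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, N. Srebro. Implicit regularization in matrix factorization. NeurIPS, 2017.
- S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.
- A. Hurwitz. Über die Komposition der quadratischen Formen. *Math. Ann.*, 1923.
- J. Li, T. Nguyen, C. Hegde, R. Wong. Implicit regularization for group sparsity. ICLR, 2023.
- Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.
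- Z. Li, T. Wang, J. Lee, S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. NeurIPS, 2022.
- S. Marcotte, G. Peyré, R. Gribonval. Intrinsic training dynamics of deep neural networks. arXiv:2508.07370, 2025.
- Y.-L. Ou, J. C. Wood. On the classification of quadratic harmonic morphisms between Euclidean spaces. *Algebras Groups Geom.*, 1996.
- J. Radon. Lineare Scharen orthogonaler Matrizen. *Abh. Math. Sem. Univ. Hamburg*, 1922.
- N. Razin, N. Cohen. Implicit regularization in deep learning may not be explainable by norms. NeurIPS, 2020.
- S. Tao. When parameter gradient flows close in representation space. arXiv:2610.27474, 2026.
- G. Vardi, O. Shamir. Implicit regularization in ReLU networks with the square loss. COLT, 2021.
- C. Vega, C. Molinari, L. Rosasco, S. Villa. Optimization by reparametrization: time-warped mirror flows with singular geometry. arXiv:2610.07040, 2026.
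- B. Woodworth, S. Gunasekar, J. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry, N. Srebro. Kernel and rich regimes in overparametrized models. COLT, 2020.
- C. Yun, S. Krishnan, H. Mobahi. A unifying view on implicit bias in training linear neural networks. ICLR, 2021. arXiv:2010.02501.
- L. Zhang, Z.-Q. J. Xu, T. Luo, Y. Zhang. Limitation of characterizing implicit regularization by data-independent functions. arXiv:2201.12198, 2022.

## A Corollaries on specific network architectures

Assumption 1 is in force. We say that a network *has a regularizer* if it satisfies the conditions of Theorem 1.

**Corollary 1.** *A network whose layers all have fewer than $2^{d/2-1}$ parameters has a regularizer if and only if its core is block-diagonal. A two-layer network of any size has a regularizer if and only if it is real orthogonally decomposable, or conformal, or a linear form in one layer times a linear map of the other.*

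This follows directly from Theorem 1 and Proposition 1.

**Corollary 2.** *A fully-connected network $\beta=W_1\cdots W_L$, with $L\ge2$ and $W_L$ a column, has a regularizer if and only if $W_1$ has one column.*

*Proof.* Let $W_j$ be the first factor with one column, and put $h=W_1\cdots W_j$. Every layer of $h$ generically has a Jacobian of rank at least two, so $h$ is the core. If $j=1$, it is block-diagonal.

If $j\ge2$, its last kernel is $K_j=ZZ^T$ with $Z=W_1\cdots W_{j-1}$. This takes every positive semidefinite value of rank one. In a conformal network, $K_j$ never has rank one. In a block-diagonal network, $K_j=\sum_i\|\nabla_{v_j}T_i\|^2s_is_i^T$ has rank one only with range among finitely many lines. ∎

**Corollary 3.** *A circular convolutional network with filter sizes $k_1,\dots,k_{L-1}\le d$ and $k_L=d$ has a regularizer if and only if $k_1=\dots=k_{L-1}=1$.*

*Proof.* The filters of size one form the gain. The other layers generically have Jacobians of rank $k_l\ge2$, so they form the core. If only the last layer remains, the core is block-diagonal.

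Otherwise, keep one core filter and the last layer, and freeze the other filters at $e_1$. The slice is $[M_x]_{ij}=[x]_{(i+j-1)\bmod d}$. The $(1,2)$ and $(2,1)$ entries of $M_{e_1}M_{e_2}^T$ are $1$ and $0$, whereas (3) would make this matrix symmetric. The $(1,1)$ and $(1,2)$ entries of $M_xM_x^T$ are $\|x\|^2$ and $\sum_j[x]_j[x]_{j+1}$, whereas conformality would make these quadratic forms proportional. ∎

## B Proof of Theorem 1

Theorem 2 gives (d)⇒(c), and (c) clearly implies (a) and (b). We show that each of (a) and (b) implies (d).

Write $\partial_x$ for differentiation along the vector field $\nabla f_x$, so that $\partial_x\beta=Kx$. Define
$$\Omega(x,x')=(\partial_xK)x'-(\partial_{x'}K)x=D\beta\,[\nabla f_x,\nabla f_{x'}], \tag{4}$$
where $[\nabla f_x,\nabla f_{x'}]=\nabla^2f_{x'}\nabla f_x-\nabla^2f_x\nabla f_{x'}$. The proof rests on the condition
$$\Omega(x,x')\wedge Kx\wedge Kx'=0\qquad\text{for all }x,x'. \tag{5}$$

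### B.1 The effect of reweighting

The following calculation is the usual relation, in control theory, between a Lie bracket and the area swept by a path.

**Lemma 1.** *Suppose that $K(\Theta_0)$ is invertible and (5) fails at $\Theta_0$. Then reweighting changes the limit on some dataset with two examples, and every implicit regularizer at $\Theta_0$ is constant on a ball.*

*Proof.* Normalize $K(\Theta_0)=I$. Choose orthonormal $x,x',\ell$ with $\ell^T\Omega(x,x')\ne0$.

Consider data with $X\ell=0$ and $y=X(\beta_0+\epsilon\zeta)$, where $\zeta\in\operatorname{row}(X)$. The estimates below are locally uniform in $(X,\zeta)$. The loss decays exponentially as long as $K\succeq I/2$. For small $\epsilon$, it follows that $\|g\|=O(\epsilon e^{-\gamma t})$ for some $\gamma>0$, that $\Theta$ stays within $O(\epsilon)$ of $\Theta_0$, and that the limit is continuous in the data. This part does not use $X\ell=0$.

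Put $\xi(t)=(I-e^{-tX^TX})\zeta$. Since $K=I+O(\epsilon)$, variation of constants gives, after decreasing $\gamma$,
$$g=\epsilon\dot\xi+O(\epsilon^2e^{-\gamma t}),\qquad \Theta=\Theta_0+\epsilon\nabla f_\xi(\Theta_0)+O(\epsilon^2).$$
Let $\Gamma(a,b)=\ell^T(\partial_aK)b$, evaluated at $\Theta_0$. Integrating $\dot\beta=Kg$ and using $\ell^Tg=0$, we get
$$\beta^\infty-\beta_0=\epsilon\zeta+O(\epsilon^2),\qquad \ell^T(\beta^\infty-\beta_0)=\epsilon^2\chi+O(\epsilon^3),\qquad \chi=\int_0^\infty\Gamma(\xi,\dot\xi)\,dt .$$

Now let $X$ have rows $\sqrt\lambda\,\tilde x$ and $x'$, with $\tilde x\in\ell^\perp$ near $x$, and take $\zeta=\tilde x+x'$. By (4),
$$\Gamma(\xi,\dot\xi)=\tfrac12\tfrac{d}{dt}\Gamma(\xi,\xi)+\tfrac12\ell^T\Omega(\xi,\dot\xi).$$
At $\tilde x=x$ we have $\xi=(1-e^{-\lambda t})x+(1-e^{-t})x'$. Therefore
$$\chi(x,\lambda)=\frac12\Gamma(\zeta,\zeta)+\frac{\lambda-1}{2(\lambda+1)}\,\ell^T\Omega(x,x').$$
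This depends on $\lambda$, which proves the first claim.

It also shows that $\Lambda(\tilde x,\lambda)=(\tilde x+x',\chi(\tilde x,\lambda))$ is a local diffeomorphism of $\ell^\perp\times\mathbb R$ at $(x,1)$. By Brouwer degree, all continuous maps close enough to $\Lambda$ on a small closed ball cover a common open ball.

Divide the $\ell^\perp$ component of $\beta^\infty-\beta_0$ by $\epsilon$, and the $\ell$ component by $\epsilon^2$. For a fixed small $\epsilon$, this gives such a map. It remains one if we rotate both inputs and $\zeta$ by any rotation $O$ close enough to $I$.

Hence there is an open ball $B$ with the following property. For every such $O$, each $z\in B$ is the limit for a dataset with $XO\ell=0$. Then $Q(z)\le Q(z+rO\ell)$ for all real $r$. So $Q$ is constant on every chord of $B$ parallel to $O\ell$. These directions span $\mathbb R^d$, and thus $Q$ is constant on $B$. ∎

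Under (a) or (b), Lemma 1 gives (5) on a set of positive measure. Since (5) is polynomial, it then holds for all $\Theta$. The rest of this appendix shows that this identity implies (d). The last assertion of Theorem 1 will also follow: if (d) fails, then (5) fails generically, and Lemma 1 applies.

### B.2 Removing the gain

Suppose that $\beta=ch$ has a nonconstant gain, and write $h_x=x^Th$. Let $K^h$ and $\Omega^h$ refer to the core. Since $c$ and $h$ involve different layers,
$$K=c^2K^h+\|\nabla c\|^2hh^T,$$
$$[\nabla f_x,\nabla f_{x'}]=c^2[\nabla h_x,\nabla h_{x'}]+\frac{\|\nabla c\|^2}{c}\big(h_x\nabla f_{x'}-h_{x'}\nabla f_x\big).$$
The last term does not contribute to (5). Hence
$$\Omega^h(x,x')\wedge(K^h+\nu hh^T)x\wedge(K^h+\nu hh^T)x'=0 \tag{6}$$
for $\nu=\|\nabla c\|^2/c^2$. Rescaling the gain layers produces every $\nu>0$, so (6) holds for all $\nu$. Taking $\nu=0$ shows that the core satisfies (5). It also satisfies Assumption 1, because $h$ lies in the range of $Dh$.

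Every core layer generically has $\operatorname{rank}J_l\ge2$. Otherwise, for each fixed $w$, the vector $h|_{v_l=w}$ would be parallel to $h$ everywhere. The entries of $h$ have no common factor, so $h|_{v_l=w}$ would be a polynomial multiple of $h$. It has lower degree, so it would vanish for every $w$, which is impossible.

In B.3 and B.4, the network under discussion is the core. We may assume $L\ge2$. Expanding (4) gives
$$\Omega=\sum\nolimits_{k<l}\Omega_{kl},$$
where $\Omega_{kl}$ is the same quantity for the slice in layers $k,l$. It has degree one in $v_k$ and $v_l$, and degree three in every other layer. For a slice $u^TM_xv$, put $\theta=(u,v)$ and $A_x=\begin{pmatrix}0&M_x\\M_x^T&0\end{pmatrix}$. Then
$$z^T\Omega_{kl}(x,x')=\theta^TA_z(A_{x'}A_x-A_xA_{x'})\theta. \tag{7}$$

### B.3 A core with $\Omega\not\equiv0$ is conformal

For a vector $\omega$ and a matrix $K$, define
$$(\omega\diamond K)(x,x')=(\omega^Tx)Kx'-(\omega^Tx')Kx .$$
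If $\omega\neq0$, the values of this map span $K\omega^\perp$. In particular, over any field, $\omega\diamond K=0$ forces $\omega=0$ or $\operatorname{rank}K\le1$.

When $K$ is invertible, (5) implies $\Omega=\omega\diamond K$. Indeed, the map induced by $K^{-1}\Omega(x,\cdot)$ on $\mathbb R^d/\mathbb Rx$ preserves every line, so it is a scalar. That scalar is $\omega^Tx=\operatorname{tr}\big(K^{-1}\Omega(x,\cdot)\big)/(d-1)$, and antisymmetry gives the formula.

**Step 1: the kernels are proportional up to rank one.** Fix a generic $\Theta$, so that $K\succ0$, $\Omega\neq0$, and every $K_l$ has rank at least two. Apply (5) after multiplying each $v_l$ by $\eta_l^{-1/2}$. With $K(\eta)=\sum_l\eta_lK_l$, we obtain
$$\sum\nolimits_{k<l}\eta_k\eta_l\,\Omega_{kl}=\omega(\eta)\diamond K(\eta). \tag{8}$$
Here $\omega(\eta)$ is rational and homogeneous of degree one.

Suppose that it is a polynomial, $\sum_l\eta_l\omega_l$. The coefficient of $\eta_l^2$ in (8) gives $\omega_l\diamond K_l=0$. So every $\omega_l$ vanishes, which contradicts $\Omega\ne0$.

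The reduced denominator of $\omega$ therefore has an irreducible factor $\pi\in\mathbb R[\eta]$. Clearing denominators in (8) shows that $K(\eta)$ has rank at most one modulo $\pi$. By the Smith normal form over the localization at $\pi$, the power $\pi^{d-1}$ divides $\det K(\eta)$. This determinant is nonzero and homogeneous of degree $d<2(d-1)$, so $\pi$ is a linear form.

On the hyperplane $\pi=0$, the matrices $K(\eta)$ form a linear space of symmetric matrices of rank at most one. Such a space lies in $\mathbb R\,bb^T$ for some $b\neq0$. The point $(1,\dots,1)$ is not on the hyperplane, so
$$K_l=a_lK+a_l'\,bb^T\qquad\text{for all }l. \tag{9}$$
Each $a_l$ is positive, because $K_l\succeq0$ has rank at least two.

**Step 2: the rank-one direction depends on one layer of a slice.** Suppose, for a contradiction, that $K_k$ and $K_l$ are generically not proportional. Freeze the other layers at generic values. The two kernels of the slice are
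$$x^TP(u)x'=u^TM_xM_{x'}^Tu,\qquad x^TR(v)x'=v^TM_x^TM_{x'}v .$$
By (9), in coordinates where $K=I$, each is a positive scalar on $b^\perp$ and a nonnegative scalar on $\mathbb Rb$. They are not proportional. So, on an open set of $(u,v)$, we have $P+R\succ0$ and, after rescaling $b$,
$$P(u)-\mu R(v)=\pm bb^T,\qquad \mu>0,\quad b\ne0 . \tag{10}$$
We can take $\mu$ and $b$ to be smooth locally, since $(P+R)^{-1}P$ has two eigenvalues of constant multiplicities $d-1$ and $1$.

Let subscripts $u$ and $v$ denote derivatives in arbitrary fixed directions of the two layers. Differentiating (10) in $v$ shows that the form $R_v$ is a multiple of $R$ on $b^\perp$. The mixed derivative of (10) then gives
$$(b_u^Tx)(b_v^Tx)=\text{const}\cdot x^TRx\qquad(x\in b^\perp).$$
Since $\dim b^\perp\ge2$, the left side vanishes at some nonzero $x$. The form $R$ is positive definite on $b^\perp$, so the constant is zero.

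Thus at each point either all $b_u$ are parallel to $b$, or all $b_v$ are. One of these two closed conditions holds on an open set. After shrinking to a product of balls, and exchanging the layers if needed, the line $\mathbb Rb$ depends only on $u$. Write it as $\mathbb R\,b(u)$.

**Step 3: the bracket has rank at most one.** The rescaled identity (5) is polynomial in $\eta$, so we may set the other $\eta_i$ to zero. It follows that $\Omega_{kl}$ has the form $\omega\diamond K'$ for every positive combination $K'$ of $P$ and $R$.

Choose two such combinations with $K''-K'=\sigma bb^T$ and $\sigma\neq0$. From $\omega'\diamond K'=\omega''\diamond K''$ we get
$$(\omega'-\omega'')\diamond K'=\sigma\,\omega''\diamond bb^T .$$
The values of the right side lie on a line. The values of the left side span $d-1\ge2$ dimensions unless $\omega'=\omega''$. So both sides vanish, and $\omega'=\omega''$ is parallel to $b$. Since $b\diamond bb^T=0$,
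$$\Omega_{kl}(u,v)\in\mathbb R\cdot\big(b(u)\diamond P(u)\big).$$

Now $\Omega_{kl}$ is bilinear in $(u,v)$. The maps $v\mapsto\Omega_{kl}(u,v)$ therefore form a linear space of maps of rank at most one. Such maps either all vanish on one hyperplane or all take values in one line.

Fix $u_0$ in our ball, with $\Omega_{kl}(u_0,\cdot)\neq0$ unless $\Omega_{kl}\equiv0$. Choose $x,x'\in b(u_0)^\perp$ orthonormal for $P(u_0)$, and define a matrix $N$ by
$$x'^T\Omega_{kl}(x,x')=u^TNv .$$
In the first alternative, $\operatorname{rank}N\le1$. In the second, $N=0$, because $b(u_0)\diamond P(u_0)$ vanishes at $(x,x')$.

**Step 4: positivity.** By (10) at $u_0$, the vectors $x,x'$ are orthogonal and of equal length for $R(v)$, for all $v$ in an open set. Hence
$$M_x^TM_x=M_{x'}^TM_{x'}=:G,\qquad M_{x'}^TM_x=-M_x^TM_{x'}=:Z .$$
Formula (7) gives
$$N=M_{x'}M_{x'}^TM_x+M_xM_{x'}^TM_{x'}-2M_{x'}M_x^TM_{x'}=M_xG+3M_{x'}Z .$$
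Consequently $M_x^TN=G^2+3Z^TZ\succeq G^2$, and so $\operatorname{rank}G\le1$. But $M_x^Tu_0$ and $M_{x'}^Tu_0$ are orthonormal vectors in the range of $G$. This is a contradiction.

All the $K_l$ are therefore proportional. The matrix $K/\operatorname{tr}K=K_l/\operatorname{tr}K_l$ does not depend on $v_l$ for any $l$. It is constant, and the core is conformal.

### B.4 A core with $\Omega\equiv0$ is block-diagonal

We need a lemma that turns orthogonality at each point into orthogonality of supports.

**Lemma 2.** *Let $T,T'$ be real homogeneous polynomials with $\deg T\ge2$ and $\nabla^2T\,\nabla T'\equiv0$. Then $\nabla T(\theta)\perp\nabla T'(\theta')$ for all $\theta,\theta'$.*

*Proof.* Let $W$ be the span of the gradients of $T$, so that $T$ is a polynomial on $W$. Expand $T'$ in monomials in the coordinates of $W^\perp$. Each coefficient $\varphi$ is a homogeneous polynomial on $W$ with $\nabla^2T\,\nabla\varphi=0$. We must show that $\varphi$ is constant.

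Suppose that $\varphi$ has degree $m\ge1$. Let $e$ maximize $|\varphi|$ on the unit sphere of $W$, and normalize $\varphi(e)=1$. In coordinates $re+w$ with $w\perp e$, write
$$\varphi=r^m+r^{m-2}q(w)+\cdots,\qquad T=r^jT_0(w)+\cdots,\quad T_0\neq0,$$
where the dots stand for lower powers of $r$. Since $e\in W$, we have $j\ge1$.

Differentiation along $\nabla\varphi$ annihilates $\partial T/\partial r$ by hypothesis. It also annihilates $T$, by Euler's identity. The leading coefficients in $r$ of these two equations give
$$m(j-1)T_0+\nabla q^T\nabla T_0=0,\qquad mjT_0+\nabla q^T\nabla T_0=0 .$$
Hence $T_0=0$, a contradiction. ∎

**Two-layer slices.** Separating degrees gives $\Omega_{kl}\equiv0$ for every pair. By (7), the skew matrix $Z=[A_{x'},A_x]$ commutes with every $A_z$. Then $\operatorname{tr}Z^2=\operatorname{tr}([Z,A_{x'}]A_x)=0$, so $Z=0$.

Thus $M_x^TM_{x'}$ and $M_xM_{x'}^T$ are symmetric, and the joint eigenspaces of the $A_x$ give a simultaneous singular value decomposition. Choose one unit vector $s$ on each line of $\mathbb R^d$, and group the terms by line:
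$$M_x=\sum\nolimits_s(s^Tx)\,B^{kl}_s .$$
The matrices $B^{kl}_s$ depend on the frozen layers. They have mutually orthogonal column spaces and mutually orthogonal row spaces. Put $T_s^{kl}(\Theta)=v_k^TB_s^{kl}v_l$.

**Three-layer slices.** We claim that $T_s^{kl}=T_s^{ki}$ for distinct $k,l,i$. Freeze all other layers. Let $F_x(q,w)$ be the gradient of $f_x$ in layer $k$ when $v_l=q$ and $v_i=w$.

The form $F_x(q,w)^TF_{x'}(q',w')$ is symmetric in $q,q'$ when $w=w'$, and symmetric in $w,w'$ when $q=q'$. So it has no component that is symmetric in one pair and skew in the other. It is therefore invariant under swapping both pairs:
$$F_x(q,w)^TF_{x'}(q',w')=F_x(q',w')^TF_{x'}(q,w). \tag{11}$$

Fix $s$, and let $U$ be the span of all vectors $F_x(q',w')$ with $x\perp s$. For $s'\ne s$, the column space of $B^{kl}_{s'}$ lies in $U$, because some $x\perp s$ has $s'^Tx\ne0$.

If $q$ is in the row space of $B_s^{kl}$, then $F_s(q,v_i)=B_s^{kl}q$, and $F_x(q,v_i)=0$ for $x\perp s$. By (11), the column space of $B_s^{kl}$ is orthogonal to $U$.

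Replacing $v_k$ by its projection onto $U^\perp$ therefore changes $\beta(\Theta)$ into $s\,T^{kl}_s(\Theta)$. The definition of $U$ is symmetric in $l$ and $i$, which proves the claim.

**The blocks.** The function $T_s=T^{kl}_s$ does not depend on the pair. It is thus multilinear, with slices $B^{kl}_s$, and $\beta=\sum_ssT_s$. At most $k_1$ of these forms are nonzero at any point, so at most $k_1$ of them are nonzero polynomials.

For $s\ne s'$, the $k$th block of $\nabla^2T_s\nabla T_{s'}$ is $\sum_{l\ne k}B_s^{kl}(B_{s'}^{kl})^Tv_k=0$. Apply Lemma 2 at points with $v_l=0$, where only the gradient in layer $l$ survives. It shows that $T_s$ and $T_{s'}$ have orthogonal supports in every layer. This is (3).

### B.5 A gain forces a conformal core to be flat

Suppose that there is a gain and that $K^h=\kappa I$. Let $a_x$ be the derivative of $\kappa$ along $\nabla h_x$. Then $\Omega^h(x,x')=a_xx'-a_{x'}x$, and the coefficient of $\nu$ in (6) is
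$$\kappa\,(a_{x'}h_x-a_xh_{x'})\;x\wedge x'\wedge h .$$
Since $d\ge3$, it follows that $a_xh_{x'}=a_{x'}h_x$. Separating degrees gives the same identity in every two-layer slice.

Decompose a nonzero slice as in Proposition 1, and let $h^j$ and $\theta_j$ be the output and the parameters of its $j$th summand. In this slice, $\kappa=\sum_j\sigma_j^2\|\theta_j\|^2$, so $a_x=4\sum_j\sigma_j^2\,x^Th^j$. Hence $\sum_j\sigma_j^2h^j$ is always parallel to $\sum_jh^j$.

The vectors $h^j\in\mathbb R^d$ can be chosen independently, and the $\sigma_j$ are distinct. So there is only one summand, and the core is flat. This completes the proof of Theorem 1. ∎

## C Proof of Theorem 2

### C.1 Preliminaries

**Ascent curves.** Let $T$ have order $m$. Along its ascent curve, each squared layer norm increases by $2\Psi_T$. Suppose that $T>0$ at some point of the curve. From then on $T/\|\theta\|^m$ is nondecreasing, by Euler's identity and the Cauchy–Schwarz inequality. Also $\|\theta\|\to\infty$ at the right end of the maximal interval. So $\psi_T$ and $\Psi_T$ tend to infinity there.

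The same argument applies backward in time. If $\psi_T$ takes both signs, it is therefore a diffeomorphism onto $\mathbb R$, with derivative $\|\nabla T\|^2>0$. This holds for all starting points near one where $T=0$ and $\nabla T\ne0$.

**The gain.** For all $\Theta_0$ near $\Theta_*$, the function $C$ is smooth, positive and nondecreasing on a common interval $[-\delta,\infty)$. We take $\|v_L(0)\|^2<2\delta$, so that $\tau(t)>-\delta$ by (2).

Under gradient flow, the gain layers move along the ascent curve of $c$ with $\dot r=g^Th$. Then $\frac d{dt}\Psi_c(r)=\dot\tau$, and so
$$c=C(\tau)\ge C(-\delta)>0 .$$
The core layers move with velocity $c\,Dh^Tg$.

**A convergence criterion.** In cases 1 and 3 we will verify three facts:

- $\nabla^2\Phi\succ0$, and $\nabla\Phi$ is a proper map from its open convex domain to $\mathbb R^d$.
- $\beta=\nabla\Phi(\xi)$, where $\xi(0)=0$ and $\dot\xi=w(t)g$ for a scalar $w(t)$ bounded below by a positive constant.
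- $\tau$ is a continuous function of $\xi$.

These facts imply the theorem. The map $\nabla\Phi$ is a diffeomorphism onto $\mathbb R^d$, so $Q=\Phi^*$ is smooth and strictly convex. It has a minimum at $\beta_0$, so it is coercive.

Since $\nabla Q(\beta(t))=\xi(t)\in\operatorname{row}(X)$, the vector $\beta(t)$ minimizes $Q$ subject to $Xz=X\beta(t)$. The loss decreases, so $X\beta(t)$ is bounded. Hence $\beta(t)$ is bounded, $\xi(t)$ stays in a compact set, and $\Theta(t)$ is bounded by (2).

Now $\dot\beta=w\,\nabla^2\Phi(\xi)g$ gives exponential decay of the loss. Then $\Theta(t)$ converges by (1), and the optimality condition passes to the limit.

### C.2 Block-diagonal cores

Put $\xi(t)=\int_0^tc\,g$. The $j$th block is at the point $r=s_j^T\xi$ of its ascent curve. Hence $h=\nabla\phi(\xi)$, $\tau=\phi(\xi)$ and $\beta=\nabla\Phi(\xi)$.

The function $\phi$ is defined wherever all the ascent curves are. It exceeds $-\delta$ there, because $\|v_L(0)\|^2+2\phi$ is a squared norm. The $s_j$ span $\mathbb R^d$ by Assumption 1, so $\nabla^2\phi\succ0$ and
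$$\nabla^2\Phi=C\,\nabla^2\phi+C'\,\nabla\phi\nabla\phi^T\succ0 .$$

For properness, write
$$\frac{\xi^T(\nabla\phi(\xi)-\nabla\phi(0))}{\|\xi\|}=\sum_j\frac{s_j^T\xi}{\|\xi\|}\big(\psi_{T_j}(s_j^T\xi)-\psi_{T_j}(0)\big).$$
All terms are nonnegative. Each $\psi_{T_j}$ is onto $\mathbb R$, so the largest term tends to infinity as $\xi$ leaves compact subsets of the domain. Since $C$ is bounded below, $\nabla\Phi$ is proper. The criterion applies.

### C.3 Conformal networks

Take $A=I$. Then $\dot\beta=\kappa g$, so $\beta$ follows the ordinary least squares path from $\beta_0$ at a different speed. That path ends at the interpolant nearest to $\beta_0$. It suffices to show that $\Theta$ stays bounded and that $\kappa$ stays away from zero.

In an eigenbasis of $X^TX$, every coordinate of the path is monotone. Thus $\|\beta-\beta_0\|$ is nondecreasing and bounded, and the length traveled is at most $\sqrt d\,\|\beta-\beta_0\|$. Also $\|\dot\beta\|=\sqrt\kappa\,\|\dot\Theta\|$.

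Choose a ball of radius $2\rho$ about $\Theta_*$ on which $\kappa\ge\kappa_*>0$. Take $\|\Theta_0-\Theta_*\|<\rho$ and $\|\beta_0\|<b_*:=\frac12\rho\sqrt{\kappa_*/d}$. If $\Theta$ never leaves the ball, we are done.

If it leaves, then from that time on $\|\beta-\beta_0\|\ge2b_*$, and hence $\|\beta\|\ge b_*$. Euler's identity gives $\|\beta\|\le\sqrt\kappa\,\|\Theta\|$. Therefore $\|\dot\Theta\|/\|\Theta\|\le\|\dot\beta\|/b_*$, which is integrable. So $\Theta$ is bounded, and $\kappa\ge b_*^2/\|\Theta\|^2$ is bounded below.

### C.4 Flat conformal cores

For a multilinear form $F$, let $\|F\|_{\rm op}$ be the maximum of $|F|$ over tuples of unit vectors, and let $\|F\|_{\rm F}$ be its Frobenius norm. Write $F(w)$ for the form obtained by freezing one layer at $w$.

**Lemma 3.** *Let $F\neq0$, and suppose that in each two-layer slice of $F$ all nonzero singular values are equal. Then $\|F\|_{\rm F}^2/\|F\|^2_{\rm op}$ is an integer. Moreover, if $\Pi_l$ projects onto the support of $F$ in layer $l$, then for every $w$ in that layer,*
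$$\|F(w)\|_{\rm op}=\|F\|_{\rm op}\,\|\Pi_lw\|. \tag{12}$$

*Proof.* Both claims are clear for orders one and two. Suppose that the order is at least three, and use induction.

Where $F(w)\neq0$, the ratio $\|F(w)\|_{\rm F}^2/\|F(w)\|_{\rm op}^2$ is continuous, even in $w$, and an integer. It is therefore a constant $N_l$. So $q_l(w)=\|F(w)\|^2_{\rm op}$ is a quadratic form.

Let $w$ be a unit eigenvector of $q_l$ with eigenvalue $\sigma^2>0$. Let $u$ be a unit vector in the support of $F(w)$ in a layer $k\ne l$. We show that $u$ is an eigenvector of $q_k$ with the same eigenvalue.

By (12) for $F(w)$, this form attains its maximum $\sigma$ at a unit tuple that contains $u$. Let $e$ be that tuple with $w$ added, so that $\nabla_kF(e)=\sigma u$. The inequality $q_l(w')\ge(\nabla_lF(e)^Tw')^2$ is tight at $w'=w$. Differentiating it there gives $\nabla_lF(e)=\sigma w$.

Thus $w$ lies in the support of $F(u)$, and (12) for $F(u)$ gives $q_k(u)=\sigma^2$. Now the inequality $q_k(u')\ge(\nabla_kF(e)^Tu')^2$ is tight at $u'=u$. Differentiating it shows that $u$ is an eigenvector, as claimed.

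Suppose that $q_l$ has another unit eigenvector $w'$, with a different positive eigenvalue $\sigma'^2$. Then $F(w)$ and $F(w')$ have orthogonal supports in every remaining layer. The support of their sum $F(w+w')$ in layer $k$ contains both supports. Freezing that layer at unit vectors from the two supports gives norms $\sigma$ and $\sigma'$. This contradicts (12) for $F(w+w')$.

So $q_l$ has only one positive eigenvalue, which proves (12). Finally, $\|F\|_{\rm F}^2=N_l\operatorname{tr}q_l=N_l\operatorname{rank}(\Pi_l)\,\|F\|_{\rm op}^2$. ∎

Return to the core, with $A=I$. Let $E\neq\emptyset$ and $k\notin E$. Apply (12) to the slice of $x^Th$ in the layers $E\cup\{k\}$, with $x$ a unit vector parallel to $g$. It gives
$$\kappa_E=\kappa_{E\cup\{k\}}\|\Pi_kv_k\|^2 .$$
The velocity $\dot v_k$ lies in the range of $\Pi_k$, and $v_k^T\dot v_k=\dot\tau$. Summing the contributions of the layers outside $E$, we obtain
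$$\dot\kappa_E=2\dot\tau\sum\nolimits_{k\notin E}\kappa_{E\cup\{k\}} .$$
The same equation holds for $E=\emptyset$, because $\dot h=c\kappa g$. This triangular system has the solution
$$\kappa_E=\sum\nolimits_{E'\supseteq E}\kappa_{E'}(\Theta_0)(2\tau)^{|E'\setminus E|}.$$
In particular, $\|h\|^2=p(\tau)$ and $\kappa=p'(\tau)/2$.

The polynomial $p$ has nonnegative coefficients. At $\Theta_*$ it satisfies $p(0)=0$ and $p'(0)>0$. Decrease $\delta$, and then the neighborhood of $\Theta_*$, so that $p(-\delta)<0$ and $p'$ is bounded below by a positive constant on $[-\delta,\infty)$. Then $\tau=p^{-1}(\|h\|^2)$.

With $\xi=h-h(\Theta_0)$, we now have
$$\dot\xi=c\kappa\,g,\qquad \beta=C\big(p^{-1}(\|h\|^2)\big)\,h=\nabla\Phi(\xi).$$
The function $C\circ p^{-1}$ is smooth, positive and nondecreasing on $[0,\infty)$. So $\nabla^2\Phi\succ0$ and $\nabla\Phi$ is proper, and the criterion applies. ∎

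## D Proof of Proposition 1

**Part 1.** Conformality with $A=I$ says that $M_xM_x^T=\|x\|^2G_1$ and $M_x^TM_x=\|x\|^2G_2$ for constant matrices $G_1,G_2$. Computing $M_xM_x^TM_x$ in two ways gives $G_1M_x=M_xG_2$.

For unit $x$ and $\sigma>0$, the matrix $M_x/\sigma$ therefore maps the $\sigma^2$-eigenspace of $G_2$ isometrically onto that of $G_1$. This gives the decomposition. The converse and the statement about flatness are immediate.

**Part 2.** Every layer belongs to a nonzero two-layer slice, and this slice is conformal. Apply Part 1 and the Hurwitz–Radon bound.

**Part 3.** We induct on $L$, for all $d$ at once, starting from the one-layer network $\beta=v_1$. Take a Hurwitz–Radon family $H_x\in\mathbb R^{k\times k}$ on $\mathbb R^d$. Take also a flat conformal network $\beta'$ of depth $L-1$, with values in $\mathbb R^k$ and $A=I$. Define
$$f_x=\beta'(v_1,\dots,v_{L-1})^TH_xv_L .$$
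Then $x^TK_lx=\kappa'_l\|v_L\|^2\|x\|^2$ for $l<L$, and $x^TK_Lx=\|\beta'\|^2\|x\|^2$. So the network is conformal.

A slice in two of the first $L-1$ layers is a slice of $\beta'$ at the input $H_xv_L$. The slice in layers $l$ and $L$ is $J_l'^TH_x$, which is a multiple of an isometry. Hence the network is flat. ∎

## E Proof of Theorem 3

Let $\hat v_l$ be the unitary Fourier transform of layer $l$. The kernel $K$ is diagonal in the Fourier basis. Its $j$th eigenvalue and the $j$th coefficient of $\beta$ satisfy
$$K_{(j)}=d^{L-1}\sum_l\prod_{k\neq l}|[\hat v_k]_j|^2,\qquad |[\hat\beta]_j|^2=d^{L-1}\prod_l|[\hat v_l]_j|^2 .$$
The differences $|[\hat v_l]_j|^2-|[\hat v_L]_j|^2$ are conserved (Yun et al., 2021, proof of Theorem 2), and they are positive by hypothesis. Both displayed quantities are therefore polynomials in $|[\hat v_L]_j|^2$, with nonnegative coefficients and a positive linear term.

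In particular, $K\succeq K(\Theta_0)\succ0$ along every trajectory. The loss $\mathcal L$ then satisfies $\|\nabla\mathcal L\|^2\ge\text{const}\cdot\mathcal L$. So every trajectory has finite length and ends at zero loss.

**No regularizer.** Normalize $K(\Theta_0)=I$ by rescaling each frequency. Let $z_{(j)}$ denote the component of $z$ in the $j$th real frequency subspace. On that subspace, $K$ acts as the scalar $1+a_j\|\beta_{(j)}\|^2+O(\|\beta\|^4)$, with $a_j>0$.

Use the data and notation of Lemma 1. Here $\beta_0=0$ and $\beta=\epsilon\xi+O(\epsilon^2)$. Hence
$$\ell^T\beta^\infty=\epsilon^3\chi+O(\epsilon^4),\qquad \chi=\int_0^\infty\sum_ja_j\|\xi_{(j)}\|^2\,\ell_{(j)}^T\dot\xi_{(j)}\,dt .$$

Let $e_0$ be a unit vector of frequency zero. Let $e_1,e_2$ be an orthonormal basis of the frequency-one subspace, which is a plane because $d\ge3$. Choose
$$x=(e_0+e_1)/\sqrt2,\qquad x'=e_2,\qquad \ell=(e_0-e_1)/\sqrt2 .$$
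Substituting $\xi=(1-e^{-\lambda t})x+(1-e^{-t})x'$ gives
$$\chi(x,\lambda)=\frac{a_0-a_1}{12}-\frac{a_1}{(\lambda+1)(\lambda+2)} . \tag{13}$$
The derivative in $\lambda$ is nonzero. The degree argument of Lemma 1 now applies with $\epsilon^3$ in place of $\epsilon^2$. So every implicit regularizer is constant on a ball.

**Almost every dataset.** We first show that $\beta^\infty$ is real analytic in $(X,y)$. Fix a dataset and a large time $t_0$. The state at time $t_0$ extends holomorphically to nearby complex data.

The residual $r=X\beta-y$ satisfies $\dot r=-XKX^Tr$. Near the real limit point, this matrix is close to a fixed positive definite matrix. If $t_0$ is large and the complex neighborhood is small, the residual therefore decays at a uniform exponential rate, and the parameters remain near that limit point. Thus $\beta^\infty$ is a uniform limit of holomorphic functions.

For $n<d$, the datasets of full row rank form a connected open set. The change in $\beta^\infty$ caused by doubling the first weight is analytic on this set.

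It is not identically zero. To see this, take the two examples above and add $n-2$ orthonormal inputs orthogonal to $x,x',\ell$, with zero labels. This leaves $\xi$ unchanged, and (13) takes different values at $\lambda=1$ and $\lambda=2$. A nonzero analytic function vanishes only on a null set, which finishes the proof. ∎
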